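# Bounded Thrust Powered Descent with a Precommitted Vertical Profile and a Guaranteed Divert Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded-thrust descent can be kept above the ground by fixing the vertical thrust acceleration from the vertical state alone and leaving the remaining thrust to the horizontal channel. The paper determines how much divert capability this hierarchy must give up in the worst case, and which vertical profile to fix. The setting is a point mass in uniform gravity, with a prescribed flight time and a known time-dependent upper bound on the thrust acceleration. The proposed profile is that of the landing that starts with the largest angular momentum about the vertical through the target. With a linear horizontal law, it retains the whole divert envelope of fully coupled guidance, scaled by $1/\sqrt2$. For every nondecreasing bound that exceeds gravity, no rule for choosing the vertical profile guarantees a larger factor. With a saturated horizontal law, the same profile lands every state that coupled guidance can land using $\sqrt3/2$ of the thrust. The hierarchy therefore costs at most 15.5% in engine size, whereas the linear-quadratic vertical profile can cost 66.7% under a constant bound. The envelope guarantees extend to exact mass depletion, with a full-thrust horizontal command, if the propellant suffices for full thrust throughout the flight.

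## I. Introduction

Powered descent guidance must bring a lander to rest at a designated site without exceeding the engine's capacity or passing below the ground. It must also tolerate large horizontal dispersions and late changes of site. The horizontal positions and velocities from which a landing remains possible form the divert envelope.

E-guidance [1] commands a thrust acceleration that is linear in time, and it solves the unbounded linear-quadratic (LQ) landing problem [2]. For a descending lander, it avoids the ground when the flight time is at most three times the initial altitude divided by the initial descent rate [3]. However, this conclusion may fail once the engine saturates.

Convex optimization handles thrust and path constraints together [4]. It has also been used to compute controllable sets for landing [5] and, more recently, controllable tubes and instantaneous divert envelopes [6]. In these methods, the vertical motion depends on the horizontal state. Trajectory generators for multirotors do separate the axes, but they tune the division of thrust to the maneuver at hand [7].

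Nataf and Shaferman [8] proposed a strict hierarchy. The vertical channel flies the LQ profile, which is assumed to respect the thrust bound, and the horizontal channel solves a bounded LQ problem within the remaining margin. One altitude history then serves all horizontal states, so ground clearance needs to be verified only once. Their simulations show accurate landings despite long saturated arcs. However, the states lost through the hierarchy were not characterized, and no bound on this loss appears to be available.

This paper asks how small the loss can be when the vertical profile may be chosen freely, but without knowledge of the horizontal state. For a prescribed flight time and a known thrust-acceleration bound, the answer comes from one auxiliary trajectory, the landing with the largest initial angular momentum. The contributions are as follows.

1. Linear horizontal images of this trajectory cover the coupled envelope scaled by $1/\sqrt2$ (Theorem 1).
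2. For every flight time and every nondecreasing bound that exceeds gravity, no vertical profile can guarantee more at all vertical states, whatever the horizontal law (Theorem 3).
3. The same profile obeys an explicit trade-off between thrust and envelope. In particular, an engine larger by the factor $2/\sqrt3$ removes the loss (Theorem 2). The trade-off is sharp when arbitrary bounds and additional convex vertical constraints are allowed (Theorem 4). Its sharpness without such constraints is claimed only at equal thrust.

Maximizing a determinant to control all directions at once is a classical idea, due to John [9] in convex geometry and to Kiefer and Wolfowitz [10] in experimental design. The normalization in Eqs. (9) and (10) is that of Lewis [11]. Square-root guarantees for affine decision rules also occur in two-stage robust optimization [12]. What is added here is the identification of the determinant with a flyable landing, the thrust trade-off, and the lower bounds.

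Section II gives the model, and Sec. III formulates the problem. The guidance law and its guarantees are derived in Sec. IV, and its implementation is treated in Sec. V. Section VI contains the lower bounds and the comparison with the LQ profile, and Sec. VII concludes. The longer proofs are in the Appendices.

## II. Models Derivation

The origin is at the landing site, on a flat surface. Let $h$ be the altitude, and let $\mathbf r_{xy}$ and $\mathbf V_{xy}$ be the horizontal position and velocity. The thrust acceleration $\mathbf u=(\mathbf a,w)$ has a horizontal part $\mathbf a\in\mathbb R^2$ and an upward part $w$. The equations of motion are

$$
\ddot{\mathbf r}_{xy}=\mathbf a,\qquad \ddot h=w-g,\qquad \dot m=-m\|\mathbf u\|/c \tag{1}
$$

where $g>0$ is the gravitational acceleration, $m$ is the mass, and $c$ is the exhaust velocity.

As in [8], the mass is first treated as a known function of time, so that the thrust limit becomes

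$$
w^2+\|\mathbf a\|^2\le U^2(t),\qquad U(t)=T_{\max}/m(t) \tag{2}
$$

Unless stated otherwise, $U$ is any measurable function that is bounded above and bounded away from zero. There is no lower thrust bound. The mass equation is restored in Sec. V.B.

The flight time $t_f$ is prescribed. The terminal position and velocity must vanish exactly, which is the infinite-weight limit of the formulation in [8]. Integrals without limits are over $[0,t_f]$, and relations between commands hold almost everywhere.

## III. Optimization Problem Formulation and Coordinate Change

### A. Optimization Problem Formulation

Let $h_0$ and $\nu_0=-\dot h(0)$ be the initial altitude and descent rate. Denote by $\mathcal C_0$ the set of commands $w\in L^2$ that satisfy

$$
\int (w-g)\,dt=\nu_0,\qquad \int t\,(w-g)\,dt=h_0,\qquad h(t)\ge0\quad\forall t \tag{3}
$$

The two equalities are equivalent to $h(t_f)=\dot h(t_f)=0$.

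Let $\mathcal C$ be a closed convex subset of $\mathcal C_0$. It may impose, for example, a clearance profile or a descent-rate limit. The case $\mathcal C=\mathcal C_0$ is called the *basic problem*. A vertical command is *admissible* if $w\in\mathcal C$ and $|w|\le U$. It leaves the horizontal margin

$$
\rho_w=\sqrt{U^2-w^2}
$$

We assume throughout that some admissible command has a positive margin on a set of positive measure. Otherwise, no horizontal maneuver is possible.

Three sets of initial horizontal states are considered:

- $\mathcal E(w)$ contains the states that can be landed with a given admissible $w$ and some $\mathbf a$ with $\|\mathbf a\|\le\rho_w$.
- $\mathcal E=\bigcup_w\mathcal E(w)$ is the envelope of fully coupled guidance.
- $\mathcal E_\lambda$ is the coupled envelope when $U$ is replaced by $\lambda U$, where $0<\lambda\le1$.

Each is a linear image of a bounded, closed, convex set in $L^2$, and is therefore compact and convex.

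A hierarchical law selects $w$ without using the horizontal state, so it can land at most the states in $\mathcal E(w)$. We seek $w$ such that

$$
\kappa\,\mathcal E\subseteq\mathcal E(w)\qquad\text{and}\qquad \mathcal E_\lambda\subseteq\mathcal E(w) \tag{4}
$$

with $\kappa$ and $\lambda$ as large as possible. The factor $\kappa$ scales position and velocity together, and $1/\lambda$ is the engine enlargement that compensates for the hierarchy.

### B. Coordinate Change

We arrange the four horizontal coordinates in a $2\times2$ matrix. Integrating Eq. (1) shows that $\mathbf a$ lands the state $X$ if and only if

$$
X\triangleq\begin{bmatrix}\mathbf r_{xy}(0)&\mathbf V_{xy}(0)\end{bmatrix}=\int\mathbf a\,\mathbf b^T dt,\qquad \mathbf b(t)=\begin{bmatrix}t\\-1\end{bmatrix} \tag{5}
$$

This representation has three useful properties. First, $\det X=r_xV_y-r_yV_x$ is the specific angular momentum about the vertical through the site.

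Second, if $\mathbf a$ lands $X$, then $L\mathbf a$ lands $LX$ for every constant matrix $L$. All the envelopes are therefore mapped into themselves by $X\mapsto LX$ when the spectral norm satisfies $\|L\|_2\le1$.

Third, pointwise maximization gives the support function

$$
\max_{X\in\mathcal E(w)}\operatorname{tr}(P^TX)=\int\rho_w\,\|P\mathbf b\|\,dt \tag{6}
$$

For $P\ne0$, the vector $P\mathbf b$ vanishes at most once. By the standing assumption, the symmetric convex set $\mathcal E$ thus contains a neighborhood of the origin.

## IV. Guidance Law Derivation

### A. General Solution

Let the *master trajectory* be a landing $(\mathbf a_*,w_*)$ whose initial state $X_*$ satisfies

$$
\det X_*=\max_{X\in\mathcal E}\det X \tag{7}
$$

The maximum exists and is positive. This problem does not involve the actual horizontal state of the lander. Let $\rho_*=\rho_{w_*}$, and define the nonvanishing affine function

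$$
\mathbf p(t)=X_*^{-T}\mathbf b(t),\qquad\text{so that}\qquad XX_*^{-1}=\int\mathbf a\,\mathbf p^Tdt \tag{8}
$$

For $X\in\mathcal E$, convexity gives $\det[(1-\epsilon)I+\epsilon XX_*^{-1}]\le1$ for $0\le\epsilon\le1$. Differentiating at $\epsilon=0$ yields

$$
\operatorname{tr}(XX_*^{-1})=\int\mathbf p^T\mathbf a\,dt\le2 \tag{9}
$$

with equality for the master.

For a fixed $w$, the integral in Eq. (9) is maximized only by $\mathbf a=\rho_w\mathbf p/\|\mathbf p\|$. Hence $w_*$ maximizes

$$
F(w)=\int\|\mathbf p\|\,\rho_w\,dt
$$

over the admissible commands. It is the only maximizer, because $F$ is strictly concave. Substituting the corresponding horizontal command into Eq. (8) yields

$$
\mathbf a_*=\rho_*\frac{\mathbf p}{\|\mathbf p\|},\qquad \int\rho_*\frac{\mathbf p\,\mathbf p^T}{\|\mathbf p\|}\,dt=I \tag{10}
$$

The master is unique up to a rotation about the vertical. Indeed, let $(\mathbf a,w)$ land another maximizer $X$, and choose a rotation $Q$ for which $QXX_*^{-1}$ is symmetric and positive definite. This matrix has determinant 1 and trace at most 2, so it equals $I$. Thus $(Q\mathbf a,w)$ attains equality in Eq. (9) and coincides with $(\mathbf a_*,w_*)$.

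### B. Linear Horizontal Controller

For an initial horizontal state $X$, the proposed controller is

$$
w=w_*,\qquad \mathbf a=L\,\mathbf a_*,\qquad L=XX_*^{-1} \tag{11}
$$

It lands $X$ with the altitude history of the master, and it satisfies Eq. (2) whenever $\|L\|_2\le1$.

To bound $L$, suppose that $X\in\mathcal E$ is landed by some coupled command $(\mathbf a,w)$. For $0<\epsilon<1$, let

$$
S=\left[(1-\epsilon)I+\epsilon L^TL\right]^{1/2}
$$

and combine the two landings as follows:

$$
w_\epsilon=(1-\epsilon)w_*+\epsilon w,\qquad \mathbf a_\epsilon=S^{-1}\left[(1-\epsilon)\mathbf a_*+\epsilon L^T\mathbf a\right]
$$

The $2\times4$ matrix $S^{-1}\begin{bmatrix}\sqrt{1-\epsilon}\,I&\sqrt\epsilon\,L^T\end{bmatrix}$ has orthonormal rows. Together with the convexity of the square, this gives

$$
\|\mathbf a_\epsilon\|^2+w_\epsilon^2\le(1-\epsilon)\left(\|\mathbf a_*\|^2+w_*^2\right)+\epsilon\left(\|\mathbf a\|^2+w^2\right)\le U^2 \tag{12}
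$$

Moreover, $w_\epsilon\in\mathcal C$, and $\mathbf a_\epsilon$ lands the state $S^{-1}[(1-\epsilon)X_*+\epsilon L^TX]=SX_*$. Equation (7) therefore implies $\det S^2\le1$. Differentiating at $\epsilon=0$ gives $\operatorname{tr}(L^TL)\le2$. Since the Frobenius norm $\|\cdot\|_F$ bounds the spectral norm, the following result is proved.

**Theorem 1.** *Under the assumptions of Secs. II and III,*

$$
\left\{X:\|XX_*^{-1}\|_2\le1\right\}\subseteq\mathcal E(w_*)\subseteq\mathcal E\subseteq\left\{X:\|XX_*^{-1}\|_F\le\sqrt2\right\} \tag{13}
$$

*In particular, the controller in Eq. (11) lands every state in $\mathcal E/\sqrt2$ within the thrust bound and without passing below the ground.*

One trajectory thus provides both an inner and an outer test. If $\|L\|_2\le1$, the landing is explicit. If $\|L\|_F>\sqrt2$, no guidance law can land in the prescribed time.

**Remark 1.** Further constraints may be included in the definitions of the envelopes and of the master, provided that the maximal determinant remains positive. Theorem 1 is unchanged by a speed limit or by a budget on the control effort $\int\|\mathbf u\|^2dt$, because the first inequality in Eq. (12) also holds for the velocities and can be integrated in time. Convex circular glide-slope and pointing cones about the vertical, and a budget on $\int\|\mathbf u\|dt$, are also inherited by Eq. (11) when $\|L\|_2\le1$. With these, applying Eq. (9) to $QX$ for all orthogonal $Q$ bounds the sum of the singular values of $L$ by 2. The controller then lands every state in $\mathcal E/2$.

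### C. Saturated Horizontal Controller

The linear controller generally leaves part of the margin unused. All of $\mathcal E(w_*)$ is reached by minimizing $\int\|\mathbf a\|^2dt$ subject to Eq. (5) and $\|\mathbf a\|\le\rho_*$. This is the horizontal problem of [8] with a different bounding function. We now compare $\mathcal E(w_*)$ with the coupled envelope of a smaller engine.

Fix $\lambda<1$ and a command $w\in\mathcal C$ with $|w|\le\lambda U$. Its margin under the smaller engine is $\sigma=\sqrt{\lambda^2U^2-w^2}$.

*Optimality condition.* Let $w_\epsilon=(1-\epsilon)w_*+\epsilon w$. By concavity, the quotient $(\rho_{w_\epsilon}-\rho_*)/\epsilon$ is at least $-U$ and increases as $\epsilon\downarrow0$. Its limit is $w_*(w_*-w)/\rho_*$ where $\rho_*>0$. Where $\rho_*=0$, the limit is $+\infty$, since $|w|<U$.

The integral of the quotient against $\|\mathbf p\|$ is nonpositive, because $w_*$ maximizes $F$. Monotone convergence therefore shows that $\rho_*>0$ almost everywhere and that

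$$
0\le\int\psi\,(w-w_*)\,dt<\infty,\qquad \psi\triangleq\frac{\|\mathbf p\|\,w_*}{\rho_*} \tag{14}
$$

*Pointwise inequality.* Define

$$
\gamma(\lambda)=\sqrt{2-2\sqrt{1-\lambda^2}} \tag{15}
$$

and let $s=\gamma(\lambda)/2$, so that $\lambda=2s\sqrt{1-s^2}$. For every $x\in[0,1]$,

$$
x\rho_*\sigma+s\,w_*w\ \le\ \lambda U\sqrt{x^2\rho_*^2+s^2w_*^2}\ \le\ s\,w_*^2+\rho_*^2\left[2sx+s^3(1-2x^2)\right] \tag{16}
$$

The first inequality is the Cauchy–Schwarz inequality. In the second, the left side is convex in $x$ and the right side is concave, so only the endpoints need checking. Using $U^2=w_*^2+\rho_*^2$ and the arithmetic–geometric mean inequality,

$$
\begin{aligned}
x=0:&\quad 2s^2\sqrt{1-s^2}\,U|w_*|\le s\left[s^2U^2+(1-s^2)w_*^2\right]=s\,w_*^2+s^3\rho_*^2\\
x=1:&\quad 2s\sqrt{1-s^2}\,U\sqrt{\rho_*^2+s^2w_*^2}\le s\left[(1-s^2)U^2+\rho_*^2+s^2w_*^2\right]=s\,w_*^2+(2s-s^3)\rho_*^2
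\end{aligned}
$$

*Integration.* For a unit vector $\mathbf n$, let $q=|\mathbf n^T\mathbf p|$. Substituting $x=q/\|\mathbf p\|$ into Eq. (16) and multiplying by $\|\mathbf p\|/\rho_*$ yields

$$
q\sigma+s\,\psi\,(w-w_*)\le2s\,q\rho_*+s^3\left(\rho_*\|\mathbf p\|-2\rho_*\frac{q^2}{\|\mathbf p\|}\right)
$$

By Eq. (10), $\int\rho_*\|\mathbf p\|dt=2$ and $\int\rho_*q^2/\|\mathbf p\|\,dt=1$, so the last term integrates to zero. Using Eq. (14), we obtain

$$
\int q\,\sigma\,dt\le\gamma(\lambda)\int q\,\rho_*\,dt \tag{17}
$$

Every scalar affine function of time is a multiple of some $\mathbf n^T\mathbf p$. In addition,

$$
\|P\mathbf b\|=\frac14\int_0^{2\pi}\left|\begin{bmatrix}\cos\phi&\sin\phi\end{bmatrix}P\mathbf b\right|d\phi
$$

Hence Eq. (17) also holds with $q=\|P\mathbf b\|$, for every matrix $P$. By Eq. (6), all states that the smaller engine can land with $w$ lie in $\gamma(\lambda)\mathcal E(w_*)$. Taking the union over $w$, and using Theorem 1 for $\lambda=1$, proves the following.

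**Theorem 2.** *Under the assumptions of Secs. II and III, for every $0<\lambda\le1$,*

$$
\mathcal E_\lambda\subseteq\gamma(\lambda)\,\mathcal E(w_*) \tag{18}
$$

*In particular, $\gamma(\sqrt3/2)=1$, so that $\mathcal E_{\sqrt3/2}\subseteq\mathcal E(w_*)$.*

The profile $w_*$ does not depend on $\lambda$. It therefore satisfies Eq. (4) with $\kappa=1/\sqrt2$ and $\lambda=\sqrt3/2$ simultaneously.

### D. Structure of the Thrust Profile

Continuity of the thrust is one of the design goals in [8]. The next result, proved in Appendix A, shows that it is preserved even when the ground constraint is active.

**Proposition 1.** *Consider the basic problem with a continuous $U$, and suppose that $\mathcal E_\lambda\ne\emptyset$ for some $\lambda<1$. After modification on a null set, $\psi$ is convex on $(0,t_f)$ and affine on every interval where the master altitude is positive. The master command*

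$$
(\mathbf a_*,w_*)=U\,\frac{(\mathbf p,\psi)}{\sqrt{\|\mathbf p\|^2+\psi^2}} \tag{19}
$$

*is continuous on $[0,t_f]$, and so is the controller in Eq. (11).*

## V. Implementation

### A. Calculating the Master Trajectory

A rotation places the initial position of the master on the positive $x$-axis. Equation (7) is then equivalent to

$$
\max\ \sqrt{X_{11}X_{22}}\quad\text{s.t.}\quad X_{21}=0,\quad X_{11},X_{22}\ge0,\quad w\in\mathcal C,\quad\text{Eqs. (2) and (5)} \tag{20}
$$

This problem is convex, and the basic problem becomes a second-order cone program upon discretization. It is solved once for a given vertical state. Each candidate site at the same elevation then requires only a $2\times2$ matrix product and the tests in Eq. (13).

There is also a sufficient condition in four scalar unknowns $t_c$, $d>0$, $\psi_0$, and $\psi_1$. Let

$$
\tilde{\mathbf p}=\begin{bmatrix}d\\t-t_c\end{bmatrix},\qquad\tilde\psi=\psi_0+\psi_1t,\qquad D=\sqrt{\|\tilde{\mathbf p}\|^2+\tilde\psi^2},\qquad(\tilde{\mathbf a},\tilde w)=\frac UD(\tilde{\mathbf p},\tilde\psi)
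$$

Suppose that $\tilde w\in\mathcal C$, which includes the two equalities in Eq. (3), and that

$$
\int\frac UD\,(t-t_c)\,dt=0,\qquad\int\frac UD\left[(t-t_c)^2-d^2\right]dt=0 \tag{21}
$$

Then $(\tilde{\mathbf a},\tilde w)$ is a master trajectory.

To verify this, note that Eq. (21) gives $\int\tilde{\mathbf a}\,\tilde{\mathbf p}^Tdt=\mu I$ with $\mu>0$. The landed state $\tilde X$ thus has determinant $\mu^2/d$, and $\tilde X^{-T}\mathbf b=\tilde{\mathbf p}/\mu$. Every feasible command satisfies

$$
\int(\tilde{\mathbf p}^T\mathbf a+\tilde\psi w)\,dt\le\int UD\,dt=2\mu+\int\tilde\psi\tilde w\,dt
$$

The terms containing $\tilde\psi$ are equal by Eq. (3). Hence $\operatorname{tr}(QX\tilde X^{-1})\le2$ for all $X\in\mathcal E$ and all orthogonal $Q$. The singular values of $X\tilde X^{-1}$ sum to at most 2, so their product is at most 1, as required.

### B. Exact Mass Depletion

Suppose that the lander, of initial mass $m_0$, carries enough propellant for full thrust on $[0,t_f]$. Choose

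$$
U(t)=\frac{T_{\max}}{m_0-T_{\max}t/c} \tag{22}
$$

Every solution of Eq. (1) with $m\|\mathbf u\|\le\lambda T_{\max}$ has $m\ge m_0-T_{\max}t/c$, and hence $\|\mathbf u\|\le\lambda U$. The true envelope of an engine of thrust $\lambda T_{\max}$ is therefore contained in $\mathcal E_\lambda$.

Conversely, let $X\in\mathcal E(w)$. We use the classical bang-bang argument. The commands $\mathbf a$ that land $X$ with $\|\mathbf a\|\le\rho_w$ form a weakly compact convex set, which has an extreme point. Suppose that this point has $\|\mathbf a\|\le\rho_w-\eta$ on a set of positive measure, with $\eta>0$. A small bounded nonzero function supported on that set and orthogonal to $1$ and $t$ could then be both added and subtracted, which contradicts extremality.

The extreme point thus has $\|\mathbf u\|=U$. Equation (1) gives $m=m_0-T_{\max}t/c$, and the thrust equals $T_{\max}$. Consequently, $\mathcal E(w)$ and $\mathcal E$ are the exact envelopes of the variable-mass lander.

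**Remark 2.** Under this propellant assumption, Eqs. (13) and (18) hold without any mass approximation. So does Theorem 3 below, when $T_{\max}>m_0g$. The horizontal command used here is a full-thrust command, which may be discontinuous, and not the one in Eq. (11).

## VI. Performance Analysis

### A. Sample Solution

Consider the basic problem with a constant $U$ and $t_f=2h_0/\nu_0$. In the normalized time $\tau=2t/t_f-1$, take

$$
(\mathbf a_*,w_*)=U\,\frac{(d,\ \tau,\ \psi_0)}{\sqrt{\tau^2+k^2}},\qquad k^2=d^2+\psi_0^2
$$

With $\ell=\operatorname{arsinh}(1/k)$, the equalities in Eqs. (3) and (21) reduce to

$$
2d^2=\frac{\sqrt{1+k^2}}{\ell}-k^2,\qquad U\psi_0\,\ell=g+\frac{\nu_0}{t_f}
$$

For $k=3/4$, we get $\ell=\ln3$, $d\approx0.536$, $\psi_0\approx0.524$, and $g+\nu_0/t_f\approx0.576\,U$. If $g\le0.419\,U$, then $w_*\ge g$, so the altitude is convex and nonnegative, and this command is the master.

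By Jensen's inequality, the largest horizontal speed in $\mathcal E$ is obtained with a constant $w$, and is about $0.82\,Ut_f$. The largest speed landed with $w_*$ is $\int\rho_*dt\approx0.81\,Ut_f$ for the saturated controller, and $d\,\ell\,Ut_f\approx0.59\,Ut_f$ for the linear one. The saturated controller can therefore do much better than its worst-case guarantee.

### B. Limits of Hierarchical Guidance

The following lower bounds apply to every vertical profile and every horizontal law. They are proved in Appendices B and C.

**Theorem 3.** *Consider the basic problem with any $t_f$ and any nondecreasing $U$ with $U(0)>g$. For every $\kappa>1/\sqrt2$, there is a vertical state with $h_0,\nu_0>0$ and $t_f<3h_0/\nu_0$ for which $\mathcal E$ has interior points, but no admissible $w$ satisfies $\kappa\mathcal E\subseteq\mathcal E(w)$.*

Together with Theorem 1, this shows that the best worst-case factor is exactly $1/\sqrt2$ for each such vehicle. The states in the proof require almost full vertical braking. To cancel the largest horizontal speed, the small remaining margin must be spent early. To cancel the largest offset, it must be spread over the flight. A precommitted profile has to divide it between the two.

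**Theorem 4.** *For every $0<\lambda\le1$ and $0<\gamma'<\gamma(\lambda)$, there are a nondecreasing $U$, a vertical state, and a closed convex set $\mathcal C\subseteq\mathcal C_0$ for which $\mathcal E_\lambda$ has interior points, but no admissible $w$ satisfies $\mathcal E_\lambda\subseteq\gamma'\mathcal E(w)$.*

Thus Theorem 2 cannot be improved under its hypotheses. The construction uses an additional vertical constraint and a large jump in $U$. The best engine factor for the basic problem may be below $2/\sqrt3$, and it is not determined here.

### C. Comparison with the LQ Vertical Profile

Consider the basic problem with a constant $U$, $\nu_0>0$, and $t_f\le3h_0/\nu_0$, and scale time so that $t_f=1$. The profile $w_{LQ}$ of [8] is the affine function that satisfies the equalities in Eq. (3). Its altitude, $(1-t)^2[h_0+(2h_0-\nu_0)t]$, is nonnegative.

Let $\Pi$ be the $L^2$ projection onto affine functions. If $\mathbf u$ is a landing command, then $\Pi\mathbf u$ meets the same boundary conditions and has vertical part $w_{LQ}$. Its norm is largest at an endpoint, where

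$$
(\Pi\mathbf u)(0)=\int(4-6t)\,\mathbf u\,dt,\qquad(\Pi\mathbf u)(1)=\int(6t-2)\,\mathbf u\,dt
$$

Both kernels have $L^1$ norm $5/3$. Hence every state in $\mathcal E_{3/5}$ can be landed with $w_{LQ}$.

This factor cannot be improved when $g\le U/5$. For $\lambda>3/5$, choose $\alpha\in(3U/5,\lambda U)$ and $w=\alpha\operatorname{sign}(t-1/3)$. The corresponding vertical state is

$$
\nu_0=\frac\alpha3-g>0,\qquad h_0=\frac{7\alpha}{18}-\frac g2,\qquad 3h_0-\nu_0=\frac{5\alpha}6-\frac g2>0
$$

The vertical velocity starts negative, decreases, and then increases to zero, so $h\ge0$. Since $\alpha<\lambda U$, the set $\mathcal E_\lambda$ has interior points. However, $w_{LQ}(1)=5\alpha/3>U$, so the LQ profile cannot be flown.

The difficulty also arises without downward thrust. At $t_f=3h_0/\nu_0$, essentially the flight time chosen in [8], the LQ profile starts at $g+2\nu_0^2/(3h_0)$, whereas constant braking followed by hovering requires only $g+\nu_0^2/(2h_0)$.

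**Table 1. Worst-case guarantees for the basic problem with a constant bound $U>g$.**

| Vertical profile | Envelope factor $\kappa$ | Engine factor $1/\lambda$ |
|---|---|---|
| LQ profile [8] | None, as it may be inadmissible | $5/3$ |
| Master profile | $1/\sqrt2$, the best possible | At most $2/\sqrt3$ |

These failures occur at states that [8] excludes by assumption. Where $w_{LQ}$ is admissible, it minimizes the vertical control effort, and no claim is made that $w_*$ uses less propellant or has a larger envelope at every such state.

## VII. Conclusions

This paper quantified the cost of fixing the vertical thrust acceleration before the horizontal state is known, for a prescribed flight time and a known thrust-acceleration bound. The vertical profile of the landing with the largest initial angular momentum is obtained from one convex problem and respects the ground constraint by construction. It retains the coupled divert envelope up to the factor $1/\sqrt2$, which is the best possible worst-case factor for every nondecreasing bound that exceeds gravity. With a saturated horizontal controller, an engine larger by 15.5% recovers the entire envelope. The best engine factor for the basic problem, and the variable-mass case in which the propellant limit forces throttling, remain open.

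## Appendix A: Proof of Proposition 1

We use an elementary observation. Let $\zeta$ be orthogonal to $1$ and $t$, and let it be nonnegative, nonpositive, and nonnegative on three consecutive intervals that cover $[0,t_f]$. Adding $\zeta$ to $w$ preserves the equalities in Eq. (3) and does not lower the altitude. Indeed, the altitude increment vanishes with its derivative at both ends. It is convex, and hence nonnegative, on the outer intervals. It is concave, and hence also nonnegative, on the middle one.

By Sec. IV.C, $\rho_*>0$ almost everywhere. Let $t_1<t_2<t_3$ be interior times at which $\rho_*>0$ and $w_*$ is approximately continuous. Almost all times have these properties. Choose sets $A_i$ of positive measure that shrink to $t_i$ and on which $w_*$ tends uniformly to $w_*(t_i)$. Write their centroids as $\bar t_2=\theta\bar t_1+(1-\theta)\bar t_3$, and let

$$
\zeta=\theta\frac{\mathbf 1_{A_1}}{|A_1|}-\frac{\mathbf 1_{A_2}}{|A_2|}+(1-\theta)\frac{\mathbf 1_{A_3}}{|A_3|}
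$$

The margin is bounded away from zero on sufficiently small sets $A_i$. By the observation, $w_*+\epsilon\zeta$ is therefore admissible for small $\epsilon>0$. Differentiating $F$ gives $\int\psi\zeta\,dt\ge0$, and shrinking the sets yields

$$
\psi(t_2)\le\frac{t_3-t_2}{t_3-t_1}\,\psi(t_1)+\frac{t_2-t_1}{t_3-t_1}\,\psi(t_3)
$$

A function that satisfies this inequality on a dense subset of an open interval is locally Lipschitz on that subset and extends to a convex function.

If the altitude is positive on $[t_1,t_3]$, then $w_*-\epsilon\zeta$ is also admissible for small sets and small $\epsilon$, and equality holds. Thus $\psi$ is affine there.

Equation (19) follows from Eq. (10), the definition of $\psi$, and $\rho_*^2+w_*^2=U^2$. A convex function is continuous on an open interval and has a finite or infinite limit at each end. Since $\mathbf p$ never vanishes, the right side of Eq. (19) extends continuously to $[0,t_f]$. ∎

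## Appendix B: Proof of Theorem 3

Scale time so that $t_f=1$, and let $\bar U=U(1)$. Fix $\theta\in(0,1)$ with $2\kappa^2\theta>1$. For a small $\delta>0$, define

$$
K=\int_0^1tU\,dt,\qquad N=\int_\delta^1\frac Ut\,dt
$$

As $\delta\to0$, $N$ is of order $\ln(1/\delta)$, so we may assume that $\delta<1/N<1$.

Consider the vertical state

$$
\nu_0=\int(U-g)\,dt-\frac\epsilon\delta,\qquad h_0=\int t\,(U-g)\,dt-\epsilon
$$

Since $U-g$ is positive and nondecreasing, $\int t(U-g)dt\ge\frac12\int(U-g)dt$. Hence $0<\nu_0<3h_0$ for small $\epsilon>0$. Below, $o(1)$ denotes a quantity that tends to zero, uniformly in $w$, when first $\epsilon\to0$ and then $\delta\to0$.

Every admissible command has the form $w=U-\epsilon y$, where

$$
y\ge0,\qquad\int y\,dt=\frac1\delta,\qquad\int t\,y\,dt=1,\qquad\rho_w^2=2\epsilon Uy-\epsilon^2y^2 \tag{23}
$$

By Eq. (6), the largest horizontal speed and offset in $\mathcal E(w)$ are

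$$
I_0(w)=\int\rho_w\,dt,\qquad I_1(w)=\int t\,\rho_w\,dt
$$

*Two coupled landings.* Let

$$
y_0=\frac{\theta U}{Nt^2}\,\mathbf 1_{[\delta,1]},\qquad y_1=\frac{\theta U}K
$$

Both satisfy $\int ty_i\,dt=\theta$. For small $\delta$, they also satisfy $M_i\triangleq1/\delta-\int y_i\,dt\ge1/(2\delta)$. Add to $y_i$ a constant of total integral $M_i$ on the interval $[0,2(1-\theta)/M_i]\subseteq[0,4\delta]$. The result is a bounded function with the two moments in Eq. (23).

For small $\epsilon$, the corresponding command $w_i$ lies between $g$ and $U$. Its altitude is convex with $h(1)=\dot h(1)=0$, so $w_i$ is admissible. The margin of $w_1$ is positive, so $\mathcal E$ has interior points. Since $\int\sqrt{Uy_0}\,dt=\sqrt{\theta N}$ and $\int t\sqrt{Uy_1}\,dt=\sqrt{\theta K}$,

$$
\frac{I_0(w_0)}{\sqrt{2\epsilon N}}\ge\sqrt\theta-o(1),\qquad\frac{I_1(w_1)}{\sqrt{2\epsilon K}}\ge\sqrt\theta-o(1) \tag{24}
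$$

*An arbitrary precommitted profile.* Let $w$ be admissible, and set $\beta=\int_0^{1/N}ty\,dt\in[0,1]$. We use $\rho_w\le\sqrt{2\epsilon Uy}$. The Cauchy–Schwarz inequality on $[0,\delta]$, $[\delta,1/N]$, and $[1/N,1]$ gives

$$
\frac{I_0(w)}{\sqrt{2\epsilon}}\le\sqrt{\bar U}+\sqrt{N\beta}+\sqrt{\bar U\ln N}
$$

The same inequality on $[0,1/N]$ and $[1/N,1]$ gives

$$
\frac{I_1(w)}{\sqrt{2\epsilon}}\le\frac{\sqrt{\bar U}}N+\sqrt{K(1-\beta)}
$$

If $\kappa\mathcal E\subseteq\mathcal E(w)$, then $I_i(w)\ge\kappa I_i(w_i)$ for $i=0,1$. Equation (24) then implies

$$
\kappa\sqrt\theta\le\sqrt\beta+o(1),\qquad\kappa\sqrt\theta\le\sqrt{1-\beta}+o(1)
$$

Squaring and adding yields $2\kappa^2\theta\le1+o(1)$. This is false for sufficiently small $\delta$ and $\epsilon$. ∎

## Appendix C: Proof of Theorem 4

Choose $\lambda'=\sin\vartheta<\lambda$, with $0<\vartheta<\pi/2$, such that $\gamma(\lambda')=2\sin(\vartheta/2)>\gamma'$. Let $\xi=\tan(\vartheta/2)$. Then $\lambda'=2\xi/(1+\xi^2)$, so that $0<2\xi-\lambda'<\lambda'$ and

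$$
\frac{\lambda'^2-(2\xi-\lambda')^2}{1-\xi^2}=\frac{4\xi^2}{1+\xi^2}=\gamma^2(\lambda') \tag{25}
$$

Take $t_f=1$, $\nu_0=g$, and $h_0=g/2$, so that the constant command $2g$ belongs to $\mathcal C_0$. Let $U=\delta^{-1}$ on $J_1=[0,1-\delta^2)$ and $U=\delta^{-4}$ on $J_2=[1-\delta^2,1]$. Let $\chi_i$ equal $+1$ on the two outer quarters of $J_i$, $-1$ on its middle half, and zero elsewhere. Define $\mathcal C$ as the segment of commands

$$
w=2g+U(\xi_1\chi_1+\xi_2\chi_2),\qquad\xi_1+\xi_2=2\xi,\qquad2\xi-\lambda'\le\xi_i\le\lambda'
$$

By the observation in Appendix A, $\mathcal C\subseteq\mathcal C_0$. For small $\delta$, all these commands satisfy $|w|<\lambda U$, so $\mathcal E_\lambda$ has interior points.

The weights $q_1=1-t$ and $q_2=1$ are both of the form $\|P\mathbf b\|$. As $\delta\to0$, the fraction of $\int q_iU\,dt$ contributed by $J_i$ tends to one. Every $w\in\mathcal C$ has $\xi_i\ge\xi$ for some $i$, and for this index

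$$
\int q_i\,\rho_w\,dt\le\left(\sqrt{1-\xi^2}+o(1)\right)\int q_iU\,dt
$$

uniformly in $w$. In contrast, the endpoint $w'$ of the segment with $\xi_i=2\xi-\lambda'$ satisfies

$$
\int q_i\sqrt{\lambda^2U^2-w'^2}\,dt\ge\left(\sqrt{\lambda'^2-(2\xi-\lambda')^2}-o(1)\right)\int q_iU\,dt
$$

By Eq. (25), the second integral exceeds $\gamma'$ times the first for small $\delta$. Equation (6) then rules out $\mathcal E_\lambda\subseteq\gamma'\mathcal E(w)$. ∎

## References

[1] Cherry, G. W., "A General, Explicit, Optimizing Guidance Law for Rocket-Propelled Spaceflight," AIAA Paper 64-638, 1964.

[2] D'Souza, C., "An Optimal Guidance Law for Planetary Landing," AIAA Paper 97-3709, 1997.

[3] Guo, Y., Hawkins, M., and Wie, B., "Waypoint-Optimized Zero-Effort-Miss/Zero-Effort-Velocity Feedback Guidance for Mars Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 36, No. 3, 2013.

[4] Açıkmeşe, B., and Ploen, S. R., "Convex Programming Approach to Powered Descent Guidance for Mars Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 30, No. 5, 2007.

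[5] Eren, U., Dueri, D., and Açıkmeşe, B., "Constrained Reachability and Controllability Sets for Planetary Precision Landing via Convex Optimization," *Journal of Guidance, Control, and Dynamics*, Vol. 38, No. 11, 2015.

[6] Kamath, A. G., Vinod, A. P., Elango, P., Di Cairano, S., and Weiss, A., "Set-based Optimal, Robust, and Resilient Control with Applications to Autonomous Precision Landing," arXiv:2512.07043, 2025.

[7] Hehn, M., and D'Andrea, R., "Real-Time Trajectory Generation for Quadrocopters," *IEEE Transactions on Robotics*, Vol. 31, No. 4, 2015.

[8] Nataf, O., and Shaferman, V., "Optimal Bounded Thrust Powered Descent with Analytical Ground-Collision Avoidance," arXiv:2606.17050, 2026.

[9] John, F., "Extremum Problems with Inequalities as Subsidiary Conditions," *Studies and Essays Presented to R. Courant on His 60th Birthday*, Interscience, New York, 1948.

[10] Kiefer, J., and Wolfowitz, J., "The Equivalence of Two Extremum Problems," *Canadian Journal of Mathematics*, Vol. 12, 1960.

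[11] Lewis, D. R., "Finite Dimensional Subspaces of $L_p$," *Studia Mathematica*, Vol. 63, 1978.

[12] Bertsimas, D., and Goyal, V., "On the Power and Limitations of Affine Policies in Two-Stage Adaptive Optimization," *Mathematical Programming*, Vol. 134, 2012.
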